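# A Stein Phenomenon for Focussed Model Selection

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The focussed information criterion, the FIC, rests on the idea that different submodels should be used for different parameters of interest. We ask whether this freedom alone can give a uniform improvement on the full model, when every reported number is the unshrunken maximum likelihood estimate from one of the candidates. The setting is the Gaussian limit experiment of Claeskens and Hjort, with $q$ parameters open to selection. The candidates are the narrow model, the full model and at least one other. Mean squared error is averaged over foci whose directions, weighted by squared length, have a density bounded away from zero and infinity.

We show that focus-dependent selection can dominate the full model if and only if $q\ge5$. For isotropic normal foci, and candidates that include a complete nested sequence, one dominating rule also comes within $O(\log^2q)$ of the James–Stein risk benchmark when the standardised coefficients are bounded. We further determine when it is admissible to use one model for all foci. That model must be chosen without looking at the data, and must either have at most three open parameters or be the full model with $q=4$. In particular the AIC and the BIC are dominated by focussed selectors, which may be randomised, for every $q\ge2$. So is the FIC itself.

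KEY WORDS: *admissibility, Akaike's information criterion, critical dimension, focussed information criterion, James–Stein estimator, variable selection*

## 1. Introduction and summary

Claeskens and Hjort (2003) proposed that a statistician with several questions should be free to answer each from a different submodel. Their FIC picks, for a given focus parameter, the submodel with the smallest estimated risk. They also showed that averaging this risk suitably over foci, and selecting once, leads back to the AIC. This invites a comparison of the two orders of operation. Suppose that performance is judged on average over foci. What is gained by selecting separately for each of them? We first review what is known about selection and uniform improvement, and then summarise our answer.

*1.1. Selection, shrinkage and admissibility.* In three or more dimensions the full-model estimator of a normal mean is dominated by shrinkage estimators (Stein, 1956, James and Stein, 1961). Shrinkage also improves on pre-test estimators (Sclove, Morris and Radhakrishnan, 1972). It can be combined with exact zeroes, as in the minimax thresholding rules of Zhou and Hwang (2005). All these improvements alter the fitted coefficients.

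For pure selection the classical result is negative. Kempthorne (1984) proved that every variable selection procedure is admissible, under prediction loss, among procedures that choose one least squares fit. No such procedure dominates the full model, and none dominates the AIC. Concentrating on a single focus does not help either, since the full-model estimator of one linear combination is admissible among all estimators (Cohen, 1965). Armstrong, Kline and Sun (2024) study the resulting trade-offs for a scalar estimand.

Selection that depends on the prediction point has been studied by Yang (2008) and van Ommen (2014). Averaged versions of the FIC, which choose one model for a collection of foci, are developed in Claeskens and Hjort (2008); see Claeskens and Hjort (2026) for a review. Whether focus-dependent selection escapes Kempthorne's theorem appears not to have been investigated.

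*1.2. The present paper.* It does escape, and there is a critical dimension, which is five rather than three. Section 2 sets out the limit experiment and our two conditions, one on the candidate list and one on the distribution of foci. Under these conditions Section 3 shows that the full model is dominated by a selector exactly when $q\ge5$. It also gives a simple explicit rule, and shows that for isotropic foci and a complete nested list the gain can be of James–Stein size.

Section 4 classifies the admissible single-model rules. In contrast to Kempthorne's theorem, none of them depends on the data. The FIC is also found to be inadmissible. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2. Selectors in the limit experiment

*2.1. The setup.* Consider a smooth parametric model with protected parameters $\theta$ and $q$ open parameters $\gamma=\gamma_0+\delta/\sqrt n$. A submodel is a subset $S$ of $\{1,\ldots,q\}$. In the limit experiment of Claeskens and Hjort (2003, Section 3.1) one observes $D\sim{\rm N}_q(\delta,K)$, with $K$ known and positive definite. A focus parameter enters through a vector $\omega$, and the quantity to be estimated is $\psi=\omega^{\rm t}\delta$. Put

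$$Z=K^{-1/2}D\sim{\rm N}_q(a,I),\qquad a=K^{-1/2}\delta,\qquad w=K^{1/2}\omega .$$

Then $\psi=w^{\rm t}a$, and submodel $S$ gives the estimate $\widetilde\psi_S=w^{\rm t}H_SZ$. Here $H_S$ is the orthogonal projection onto the span $V_S$ of the columns of $K^{-1/2}$ indexed by $S$. Thus $H_\emptyset=0$ for the narrow model and $H_{\rm full}=I$. The protected parameters add a constant to all risks, and we omit it.

The AIC maximises $\|H_SZ\|^2-2|S|$, and the BIC has $\log n$ in place of 2. The FIC minimises

$${\rm FIC}_S=\{w^{\rm t}(Z-H_SZ)\}^2+2\|H_Sw\|^2. \tag{2.1}$$

A *selector* chooses $\widehat S$ from a list $\mathcal S$ with measurable probabilities $c(S\,|\,w,Z)$. It is *global* if these do not depend on $w$. We assume:

**(A)** The list $\mathcal S$ contains the narrow model, the full model and at least one further model. In particular $q\ge2$.

*2.2. Averaging over foci.* Let $w$ be random and independent of $Z$, and define

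$${\rm risk}(c,a)={\rm E}_a(w^{\rm t}H_{\widehat S}Z-w^{\rm t}a)^2 .$$

One selector *dominates* another if its risk is nowhere larger and somewhere smaller. A selector is *admissible* if no selector dominates it.

The leading case is the *isotropic* one, $w\sim{\rm N}_q(0,I)$. A global selector then has risk ${\rm E}_a\|H_{\widehat S}Z-a\|^2$. This is Kempthorne's prediction risk, and equals $q$ for the full model. More generally we assume:

**(B)** The measure $\nu(A)={\rm E}[\|w\|^2\,1\{w/\|w\|\in A\}]$ on the unit sphere has a density bounded away from zero and infinity.

Every nonsingular normal distribution satisfies (B), whatever its mean. For an example, take normal linear regression with known variance, where the experiment above is exact. Let the focus be the mean response at a new covariate vector. If that vector is drawn from a nonsingular normal distribution, (B) holds. If there is a protected intercept and the distribution has the mean and covariance of the design, the case is isotropic up to a scale factor.

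Admissibility under (B) reduces to the isotropic case. To see this, write $u=w/\|w\|$. Averaging $c(S\,|\,w,z)$ over $\|w\|$ given $u$, with weight $\|w\|^2$, leaves the risk unchanged. We may therefore suppose that selectors depend on $w$ only through $u$, and then

$${\rm risk}(c,a)=\int{\rm E}_a\sum_Sc(S\,|\,u,Z)(u^{\rm t}H_SZ-u^{\rm t}a)^2\,\nu({\rm d}u).$$

Let $\nu$ and $\nu'$ both satisfy (B), so that $\nu\ge\varepsilon\nu'$ for some $\varepsilon>0$. Given $c$ and $c_0$, follow $c$ with probability $\varepsilon({\rm d}\nu'/{\rm d}\nu)(u)$, and $c_0$ otherwise. The risk difference between this selector and $c_0$ under $\nu$ is $\varepsilon$ times that between $c$ and $c_0$ under $\nu'$. Hence a global selector, or the FIC, is admissible under all distributions satisfying (B) or under none.

When $w$ has a density, randomisation can be removed, in the spirit of Dvoretzky, Wald and Wolfowitz (1951). Under the $\|w\|^2$-weighted law, the conditional probability transform of $\|w\|$ given $u$ is uniform and independent of $u$. It can serve as the random number.

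*2.3. Why one model cannot gain.* Every $H_Sz$ lies on the sphere with diameter from $0$ to $z$:

$$\|H_Sz-\tfrac12z\|=\tfrac12\|z\|. \tag{2.2}$$

Under the prior $a\sim{\rm N}_q(0,I)$ the posterior mean is $\frac12Z$. In the isotropic case all global selectors therefore have the same Bayes risk, $q$. Risk functions are continuous, so no global selector dominates another. This is Kempthorne's theorem in the present setting.

If the narrow and full models are the only candidates, the same tie occurs for each $w$ separately, and every selector is admissible. So the third model in (A) is needed.

## 3. Improving on the full model

Write the selected estimate as $w^{\rm t}Z-B$, where $B=w^{\rm t}(Z-H_{\widehat S}Z)$. In the isotropic case

$${\rm risk}(c,a)-q={\rm E}_a\{v(Z)-2g(Z)^{\rm t}(Z-a)\}, \tag{3.1}$$

with $g(z)={\rm E}(Bw\,|\,Z=z)$ and $v(z)={\rm E}(B^2\,|\,Z=z)$. A selector thus acts like the shrinkage estimator $z-g(z)$, but pays $v(z)$ in place of $\|g(z)\|^2$. The aim is to obtain shrinkage cheaply, by switching model mainly for those foci where the switch changes the estimate very little.

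*3.1. An explicit rule.* Fix a proper subset $S$, with $m=|S|$ and $k=q-m$. Let $r^2=\|H_SZ\|^2$ and $s^2=\|Z-H_SZ\|^2$. These are the likelihood ratio statistics for $S$ against the narrow model and for the full model against $S$. Let

$$T=(\widetilde\psi_{\rm full}-\widetilde\psi_S)/\widetilde\psi_S$$

be the relative change in the estimate.

RESULT 1. *Suppose that the foci are isotropic and that $4\le m<q$.*

*(i) The selector which uses $S$ when*

$$0<T<\frac{2(m-3)}{r^2}\,\frac{s^2}{s^2+4},$$

*and the full model otherwise, has smaller risk than the full model at every $a$.*

*(ii) The selector which uses the full model when*

$$-\frac{m-3}{k+3}\,\frac{s^2}{r^2}<T<0,$$

*and $S$ otherwise, has smaller risk than the fixed model $S$ at every $a$.*

Rule (i) is a one-sided relative of the change-in-estimate rules of epidemiology (Greenland, 1989). It drops variables when doing so moves the estimate by a small percentage *towards* the narrow-model value.

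*3.2. The critical dimension.* Result 1 needs five open parameters. This number cannot be lowered, and it suffices for every list satisfying (A).

RESULT 2. *Assume (A) and (B). If $q\le4$, the full model is admissible. If $q\ge5$, there is a selector with smaller risk than the full model at every $a$.*

The following informal calculation explains the number five. Shrinkage $g(z)=hz$, with $h$ proportional to $\|z\|^{-\ell}$, gains $2(q-\ell)h$ in Stein's unbiased risk formula. An unrestricted estimator pays $\|z\|^2h^2$ for it, which forces $\ell\ge2$ and so $q\ge3$. A selector that switches model on a wedge of foci of angle $t$ obtains shrinkage of order $t^2$ at a cost of order $t^3$. It therefore pays about $\|z\|^2h^{3/2}$, which forces $\ell\ge4$ and so $q\ge5$.

*3.3. The size of the gain.* Suppose that $\mathcal S$ contains a complete nested sequence $\emptyset=S_0\subset S_1\subset\cdots\subset S_q$, with $|S_j|=j$. Let $a_j^2=\|H_{S_j}a\|^2-\|H_{S_{j-1}}a\|^2$ be the noncentrality of the $j$th step.

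RESULT 3. *Suppose that the foci are isotropic, that $q\ge5$, and that $\mathcal S$ contains a complete nested sequence. There is a selector $c$ such that, for every $a$, both ${\rm risk}(c,a)<q$ and*

$${\rm risk}(c,a)\le\frac{q\|a\|^2}{q+\|a\|^2}+C\log q\,\Big(\log q+\max_ja_j^2\Big). \tag{3.2}$$

*The constant $C$ is absolute, and in particular does not depend on $K$.*

The first term is the risk of the best fixed multiple of $Z$, the usual benchmark for the James–Stein estimator. At the narrow model the risk is $O(\log^2q)$. For comparison, the all-subsets AIC with diagonal $K$ has risk $0.572\,q$ there (Claeskens and Hjort, 2003, Section 6.1).

Averaging (3.2) over $a\sim{\rm N}_q(0,I)$ and using Jensen's inequality gives at most $\frac12q+O(\log^2q)$. Under this prior every global selector has risk $q$, and no estimator of any kind has risk below $\frac12q$. For large $q$, then, focussing halves the risk under this prior, while never doing worse than the full model at any $a$.

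## 4. Should one model serve all purposes?

*4.1. The admissible global selectors.* Once focussed competitors are allowed, almost nothing remains of the admissibility in Section 2.3.

RESULT 4. *Assume (A) and (B). A global selector is admissible if and only if, for almost all $z$, it chooses one fixed model $S$, where either $|S|\le3$ or $|S|=q=4$.*

This covers the AIC, the BIC, stepwise testing and all other global rules whose choice really depends on $Z$. Each is dominated by a procedure that still reports only submodel maximum likelihood estimates.

For data-dependent rules the general proof does not exhibit the dominating selector. For $q\ge5$ there is an explicit one whenever the rule uses the full model on a set $\Omega$ of positive measure such that

$$z\in\Omega,\ t\ge1\quad\Longrightarrow\quad tz\in\Omega. \tag{4.1}$$

It is constructed in Section 6.3, and has smaller risk at every $a$. For the AIC, $\Omega$ is the set where $\|z-H_Sz\|^2>2(q-|S|)$ for all proper candidates $S$, so (4.1) holds. The same is true of the BIC.

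*4.2. The FIC.* The FIC uses its freedom to depend on the focus, but not in an admissible way. This also applies to the version with truncated squared bias (see Claeskens and Hjort, 2026), which minimises

$$\max\big[\{w^{\rm t}(Z-H_SZ)\}^2-\|w-H_Sw\|^2,\,0\big]+\|H_Sw\|^2. \tag{4.2}$$

RESULT 5. *Assume (A) and (B). The selectors minimising (2.1) and (4.2), with ties broken in a fixed order, are both inadmissible.*

The obstacle is that the FIC ignores the sign of the estimated bias. A Bayes selector picks the submodel estimate nearest to the posterior mean of the focus, an idea going back to Lindley (1968). Its departures from the full model therefore agree in sign with one linear function of $w$. Those of the FIC do not.

## 5. Discussion

*5.1. Scope.* The results concern the limit experiment, with selectors based on $D$ and the focus. The improvement is on average over foci, and by Cohen's result the full model cannot be improved upon for each focus separately. Condition (B) excludes finite collections of foci and, in three or more dimensions, foci that range over a smooth curve. We make no claim about these cases.

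*5.2. Practical use.* The rules above are built to make exact risk calculations possible, and their constants have not been optimised. The bound (3.2) is informative only for large $q$. We have not identified a selector that both dominates the full model and is itself admissible.

## 6. Proofs of the results

By Section 2.2 we may take $w\sim{\rm N}_q(0,I)$ throughout. We write $\phi$ for the ${\rm N}_q(0,I)$ density and ${\rm E}_w$ for expectation over $w$.

*6.1. Proof of Result 1.* For independent standard normal $\xi$ and $\zeta$, and $t>0$, let

$$F_1(t)={\rm E}\,\xi\zeta\,1\{0<\xi/\zeta<t\},\qquad F_2(t)={\rm E}\,\xi^2\,1\{0<\xi/\zeta<t\}.$$

Polar coordinates give $F_1(t)=t^2/\{\pi(1+t^2)\}$ and $F_2'(t)=tF_1'(t)$. Both $F_1(t)/t^2$ and $F_2'(t)/t^2$ are decreasing, and $F_2(t)=tF_1(t)-\int_0^tF_1$. Hence

$$0\le tF_1'\le2F_1,\qquad 0\le tF_2'\le3F_2,\qquad F_2\le\tfrac23tF_1. \tag{6.1}$$

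Put $x=H_Sz$ and $y=z-x$, with lengths $r$ and $s$. Let $\zeta=w^{\rm t}x/r$ and $\xi=w^{\rm t}y/s$, so that $T=(s/r)\xi/\zeta$. The rule that uses $S$ when $0<\xi/\zeta<t$, and the full model otherwise, has

$$g=F_2(t)\,y+F_1(t)(s/r)\,x,\qquad v=s^2F_2(t). \tag{6.2}$$

If $t=f(s)/r$ for a function $f$, then (6.1) gives

$${\rm div}_x\{F_1(s/r)x\}=(s/r)\{(m-1)F_1-tF_1'\}\ge(m-3)(s/r)F_1. \tag{6.3}$$

In both cases below, $g$ is smooth away from $x=0$ and $y=0$, and is continuous in $y$ for $x\ne0$. The derivatives entering ${\rm div}\,g$ are bounded by a constant times $1+s/r$, which is integrable. By the identity of Stein (1981), (3.1) therefore equals ${\rm E}_a(v-2\,{\rm div}\,g)$.

For (i), $t=bs/\{r(s^2+4)\}$ with $b=2(m-3)$. Then

$${\rm div}_y(F_2y)=kF_2+tF_2'\,\frac{4-s^2}{4+s^2}\ge(k-3)F_2\ge-2F_2 .$$

By (6.1) and (6.3),

$$v-2\,{\rm div}\,g\le(s^2+4)F_2-2(m-3)\frac srF_1\le\Big\{\frac23b-2(m-3)\Big\}\frac srF_1<0 .$$

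For (ii), $t=bs/r$ with $b=(m-3)/(k+3)$. The fixed model $S$ has $g=y$ and $v=s^2$. Switching to the full model when $-t<\xi/\zeta<0$ adds $-F_2y+F_1(s/r)x$ to $g$ and $-s^2F_2$ to $v$. Now ${\rm div}_y(F_2y)=kF_2+tF_2'\le(k+3)F_2$. The change in $v-2\,{\rm div}\,g$ is therefore at most

$$2(k+3)F_2-2(m-3)\frac srF_1\le\Big\{\frac43(k+3)b-2(m-3)\Big\}\frac srF_1<0 .\qquad■$$

*6.2. Admissibility of small fixed models.* The next lemma gives the first half of Result 2 and the sufficiency in Result 4. Its proof follows the method of Blyth (1951), with a cubic bound in place of the usual quadratic one.

LEMMA 1. *The fixed model $S$ is admissible if $m=|S|\le3$, or if $m=q=4$.*

*Proof.* Suppose that $c$ has risk nowhere larger than that of $S$. In this proof let $B=w^{\rm t}(H_S-H_{\widehat S})Z$. It suffices to show that $B=0$ almost surely. For $a\in V_S$,

$${\rm E}_aB^2\le2\,{\rm E}_a\{Bw^{\rm t}(H_SZ-a)\}=2\,{\rm div}\,{\rm E}_a(BH_Sw), \tag{6.4}$$

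where the divergence is taken with respect to $a$ within $V_S$. If $m=0$ the right side vanishes and we are done.

Otherwise take $L\ge1$ and define, for $a\in V_S$ with $\rho=\|a\|$,

$$p(a)=\min\{1,(1-L^{-1}\log\rho)_+\}^3,\qquad\lambda(a)=-\nabla p(a)/p(a)\ \text{ where }p>0.$$

Then $\lambda=0$ for $\rho<1$. For $1<\rho<e^L$ we have $\|\lambda\|\ge1/(L\rho)$ and $p\|\lambda\|^3=27/(L\rho)^3$. Multiply (6.4) by $p$, integrate over $V_S$ by parts, and rearrange:

$$\tfrac12\int p\,{\rm E}_aB^2\,{\rm d}a\le\int p\,{\rm E}_a(2Bw^{\rm t}\lambda-\tfrac12B^2)\,{\rm d}a. \tag{6.5}$$

The quantity $2Bw^{\rm t}\lambda-\frac12B^2$ is at most $2(w^{\rm t}\lambda)^2$, and is nonpositive unless $0<|B|<4|w^{\rm t}\lambda|$. It is therefore bounded by

$$2\|w\|^2\|\lambda\|^2\sum_{S'\ne S}1\{|u^{\rm t}(H_S-H_{S'})Z|<4\|\lambda\|\},$$

where $u=w/\|w\|$ is uniform on the sphere and independent of $\|w\|$.

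Fix $S'\ne S$, and let $e$ be a unit eigenvector of $H_S-H_{S'}$ with nonzero eigenvalue. Then $\|(H_S-H_{S'})Z\|$ is at least a constant times $|e^{\rm t}Z|$. The ${\rm E}_w$ of the $S'$ term is thus at most

$$C_1\|\lambda\|^2\min(1,\|\lambda\|/|e^{\rm t}Z|).$$

Here and below the constants $C_i$ do not depend on $L$.

Now let $a$ be uniform on the sphere of radius $\rho>1$ in $V_S$. Then $e^{\rm t}Z$ has density at most $M=\rho^{3-m}$. For $m\le3$ this holds because the normal density is less than one. For $m=q=4$ it holds because $e^{\rm t}a$ has density at most $2/(\pi\rho)$. On this sphere $\|\lambda\|$ is constant, and

$${\rm E}\min\Big(1,\frac{\|\lambda\|}{|e^{\rm t}Z|}\Big)\le\int_0^1\min\Big(1,\frac{2M\|\lambda\|}t\Big){\rm d}t\le2M\|\lambda\|\Big(1+\log_+\frac1{M\|\lambda\|}\Big).$$

For $1<\rho<e^L$ the logarithm is at most $\log(L\rho^2)\le3L$. The right side of (6.5) is consequently at most

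$$C_2L\int_1^{e^L}\frac{27}{(L\rho)^3}\,\rho^{3-m}\rho^{m-1}\,{\rm d}\rho=\frac{27C_2}L .$$

Letting $L\to\infty$ gives ${\rm E}_aB^2=0$ for almost all $a$ in the unit ball of $V_S$. The laws of $Z$ for different $a$ are equivalent, so $B=0$ almost surely under every $a$. ■

*6.3. Proof of Result 2.* It remains to treat $q\ge5$. We first show that selection can produce exactly radial shrinkage. Let

$$\Delta(z)=\max_{S\in\mathcal S}\|H_Sz\|\,\|z-H_Sz\|/\|z\|^2\le\tfrac12 .$$

This is constant along rays, and by (A) it is positive for almost all $z$.

LEMMA 2. *Suppose $\Delta(z)>0$ and $0<h\le1$. There is a rule, jointly measurable in $(w,z,h)$, with $g(z)=hz$ and $v(z)=\|z\|^2hP$, where $P^2\le15h/\Delta^3$. For $h=1$ it uses the narrow model.*

*Proof.* By scaling take $\|z\|=1$. If $h>\Delta^3/8$, use the narrow model with probability $h$ and the full model otherwise. Then $P=1$, which satisfies the bound.

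For $h\le\Delta^3/8$, let $S$ be the first candidate attaining $\Delta=rs$, in the notation of Section 6.1. Put $t=(8h/\Delta)^{1/2}\le\Delta$. The vector $e=(r/s)y-(s/r)x$ has length one and is orthogonal to $z$.

Rule 1 is the rule in (6.2). Rule 2 uses the narrow model when $0<w^{\rm t}z/w^{\rm t}e<t$, and the full model otherwise. Both $g_1$ and $g_2$ lie in the span of $z$ and $e$, and

$$\begin{aligned}
g_1&=(s^2F_2+rsF_1)z+(rsF_2-s^2F_1)e,& v_1&=s^2F_2,\\
g_2&=F_2z+F_1e,& v_2&=F_2 .
\end{aligned}$$

Follow rule 1 with probability $\frac12$ and rule 2 with probability $\frac12(s^2-rsF_2/F_1)$. Otherwise use the full model. The second probability lies in $[0,\frac12]$ because $F_2/F_1\le t\le rs$. The $e$ components cancel, so $g=h'z$ for some $h'$.

Since $t\le\frac12$ we have $F_1\ge t^2/4$. Hence

$$h'\ge\tfrac12\Delta F_1\ge h,\qquad v\le F_2\le\tfrac23tF_1,\qquad \frac v{h'}\le\frac{4t}{3\Delta}.$$

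Finally, apply this mixture only with probability $h/h'$, and use the full model otherwise. Then $g=hz$ and $P^2\le128h/(9\Delta^3)\le15h/\Delta^3$. ■

Let $c_0$ be a selector that uses the full model on a set $\Omega$ satisfying (4.1). Let $h(z)\in(0,1]$ be measurable and locally Lipschitz along almost every ray. With $\rho=\|z\|$, suppose that

$$-\rho\,\partial_\rho h\le\ell h\quad\text{for some }\ell<q. \tag{6.6}$$

Let $c$ agree with $c_0$ off $\Omega$, and have $g=hz$ and $v=\|z\|^2hP$ on $\Omega$.

A ray with direction $u$ meets $\Omega$, if at all, in a half-line starting at some $\rho_0\ge0$. Its contribution to ${\rm E}_a\{1_\Omega\,hZ^{\rm t}(Z-a)\}$ is

$$-\int_{\rho_0}^\infty h\rho^q\,\partial_\rho\phi(\rho u-a)\,{\rm d}\rho\ \ge\ (q-\ell)\int_{\rho_0}^\infty h\rho^{q-1}\phi(\rho u-a)\,{\rm d}\rho .$$

The inequality follows by integration by parts and (6.6), since the boundary term at $\rho_0$ is nonnegative. Integrating over $u$ and using (3.1),

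$${\rm risk}(c,a)-{\rm risk}(c_0,a)\le{\rm E}_a\big[1_\Omega(Z)\{\|Z\|^2hP-2(q-\ell)h\}\big]. \tag{6.7}$$

Now use Lemma 2 with

$$h(z)=\min\{1,\ (q-4)^2\Delta(z)^3/(15\|z\|^4)\}.$$

Then (6.6) holds with $\ell=4$, and $\|z\|^2P\le q-4$. The right side of (6.7) is at most $-(q-4){\rm E}_a(1_\Omega h)$, which is negative whenever $\Omega$ has positive measure. Taking $\Omega=\mathbb R^q$ completes the proof of Result 2. General $\Omega$ gives the claim following Result 4. ■

*6.4. Proof of Result 3.* Choose orthonormal coordinates in which $H_{S_j}$ keeps the first $j$ coordinates. Let $\mu={\rm E}\max_jw_j^2$, so that $1\le\mu\le C_1\log q$. In this proof all constants $C_i$ are absolute. Put

$$\eta(z)^2=\mu\|z\|_\infty^2/\|z\|^2\ge1/q .$$

We need a second way of obtaining $g=hz$, based on randomised rounding (cf. Raghavan and Thompson, 1987). Along the nested sequence, $B$ passes from $w^{\rm t}z$ to $0$ in steps of size at most $G=\max_j|w_jz_j|$. Among these values take the two nearest to $hw^{\rm t}z$, one on each side. They lie between $0$ and $w^{\rm t}z$, and are at most $G$ apart. Randomise between them so that $B$ has conditional mean $hw^{\rm t}z$.

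Then $g=hz$, and the conditional variance of $B$ is at most $\min(G^2,\,h|w^{\rm t}z|G)$. Since ${\rm E}_wG^2\le\eta^2\|z\|^2$, the Cauchy–Schwarz inequality gives

$$P\le h+\min(\eta^2/h,\eta),\qquad\text{so that}\qquad P^2\le h^2+3\eta^2 .$$

For $h=1$ this rule also returns the narrow-model estimate.

Set $\ell=\max(4,\log q)$, $\alpha=4/\ell\le1$ and $\beta=q-\ell>0$. Use the rounding rule when $3\eta^2\le15h/\Delta^3$, and the rule of Lemma 2 otherwise. Then

$$P^2\le h^2+\kappa h^\alpha,\qquad\text{where }\ \kappa=(3\eta^2)^{1-\alpha}(15/\Delta^3)^\alpha .$$

Let $h(z)$ be the largest number in $(0,1]$ such that

$$\|z\|^4(h^2+\kappa h^\alpha)\le\beta^2. \tag{6.8}$$

Since $\kappa$ is constant along rays, logarithmic differentiation shows that (6.6) holds with $\ell=4/\alpha$. By (6.7), ${\rm risk}(c,a)\le q+{\rm E}_aU(Z)$, where

$$U=\|z\|^2hP-2\beta h\le-\beta h<0 .$$

This proves the first claim.

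For (3.2), define the concave function $\Gamma(t)=\min_{0\le b\le1}(b^2t-2\beta b)$. It equals $t-2\beta$ for $t\le\beta$ and $-\beta^2/t$ for $t\ge\beta$, and is never less than $-\beta^2/t$.

If $h=1$, then $P=1$ and $\|z\|^2\le\beta$, so $U=\Gamma(\|z\|^2)$. If $h<1$, equality holds in (6.8). With $h_0=\beta/\|z\|^2\ge h$ we then have $hh_0\ge h^2\ge h_0^2-\kappa$, that is, $\beta h\ge\beta^2/\|z\|^2-\kappa\|z\|^2$. In both cases

$$U\le\Gamma(\|z\|^2)+\kappa\|z\|^2. \tag{6.9}$$

Suppose first that $\|z\|_\infty^2\le\frac12\|z\|^2$. Then some $\|H_{S_j}z\|^2/\|z\|^2$ lies in $[\frac14,\frac34]$, so $\Delta^2\ge3/16$. Since $\eta^2\ge1/q$ and $q^\alpha\le e^4$,

$$\kappa=3\eta^2\{5/(\Delta^3\eta^2)\}^\alpha\le3\eta^2(62q)^\alpha\le C_2\eta^2 .$$

The last term of (6.9) is thus at most $C_2\mu\|z\|_\infty^2$. If instead $\|z\|_\infty^2>\frac12\|z\|^2$, we use

$$U\le0\le\Gamma(\|z\|^2)+2q\le\Gamma(\|z\|^2)+16\|z\|_\infty^2+2q\,1\{\|z\|^2<q/4\}.$$

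By stochastic ordering and Chebyshev's inequality, $\Pr_a\{\|Z\|^2<q/4\}\le\Pr\{\chi^2_q<q/4\}\le4/q$. Also ${\rm E}_a\|Z\|_\infty^2\le2\max_ja_j^2+2\mu$. Finally, Jensen's inequality gives

$$q+{\rm E}_a\Gamma(\|Z\|^2)\le q-\frac{\beta^2}{q+\|a\|^2}\le\frac{q\|a\|^2}{q+\|a\|^2}+2\ell .$$

Adding these bounds proves (3.2). ■

*6.5. Proof of Result 4.* Lemma 1 gives sufficiency. The other fixed models are inadmissible by Results 1(ii) and 2. It remains to show that an admissible global selector is constant. We use a version of the necessary condition of Stein (1955), followed by an analytic limit argument of the kind used by Brown (1971).

For any selector $c^*$, define its regret at $z$ relative to a vector $b$ by

$$R(z,b)={\rm E}_w\Big[\sum_Sc^*(S\,|\,w,z)(w^{\rm t}H_Sz-w^{\rm t}b)^2-\min_S(w^{\rm t}H_Sz-w^{\rm t}b)^2\Big].$$

LEMMA 3. *If $c^*$ is admissible, there are finitely supported priors whose posterior means $b_n(z)$ satisfy $R(z,b_n(z))\to0$ for almost all $z$.*

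*Proof.* The selectors form a convex, weak\* compact set of bounded functions. On this set ${\rm risk}(c,a)$ is affine and continuous, for each $a$. Put

$$d_a(c)={\rm risk}(c,a)-{\rm risk}(c^*,a)+n^{-1}1\{a=0\}.$$

By admissibility the closed sets $\{c:d_a(c)\le0\}$ have empty intersection. So do finitely many of them, indexed by distinct points $a^{(0)}=0,a^{(1)},\ldots,a^{(N)}$.

The compact convex set of vectors $(d_{a^{(i)}}(c))_i$ is thus disjoint from the closed negative orthant. Separation gives $p_i\ge0$ with $\sum_ip_id_{a^{(i)}}(c)>0$ for all $c$. Taking $c=c^*$ shows that $p_0>0$, and we scale so that $p_0=1$.

Under the weights $p_i$, the integrated risk of $c^*$ is within $1/n$ of the minimum. The marginal density of $Z$ is $\phi L_n$, where

$$L_n(z)=\sum_ip_i\exp(z^{\rm t}a^{(i)}-\tfrac12\|a^{(i)}\|^2)\ge1,$$

and the posterior mean is $b_n=\nabla\log L_n$. The excess integrated risk equals $\int R(z,b_n(z))\phi(z)L_n(z)\,{\rm d}z$. Hence $\int R(z,b_n(z))\phi(z)\,{\rm d}z\le1/n$, and a subsequence converges to zero almost everywhere. ■

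Let $c^*$ now be global and admissible. For almost all $z$ the points $H_Sz$ are distinct and the convergence in Lemma 3 holds. Fix such a $z$, and an $S$ with $c^*(S\,|\,z)>0$. With $d_{S'}=H_{S'}z-H_Sz$, define

$$\Psi(\lambda)={\rm E}_w\max_{S'}\{2(w^{\rm t}\lambda)(w^{\rm t}d_{S'})-(w^{\rm t}d_{S'})^2\}.$$

Then $R(z,b)\ge c^*(S\,|\,z)\Psi(b-H_Sz)$. The function $\Psi$ is finite, convex and nonnegative, and $\Psi(0)=0$.

By (2.2) the points $H_{S'}z$ lie on a sphere, and three distinct points on a sphere are not collinear. So by (A), for every $\lambda\ne0$ some $d_{S'}$ is linearly independent of $\lambda$. Then $0<w^{\rm t}d_{S'}<w^{\rm t}\lambda$ with positive probability, and $\Psi(\lambda)>0$. By convexity, $\Psi(\lambda_n)\to0$ forces $\lambda_n\to0$. Thus $b_n(z)\to H_Sz$. In particular $S=\widehat S(z)$ is unique.

The functions $f_n=L_n/L_n(0)$ are moment generating functions of probability measures. Convexity gives $\log f_n(z)\le z^{\rm t}b_n(z)$, so $\sup_nf_n(z)<\infty$ for almost all $z$. Any bounded set lies in the convex hull of finitely many such points. Hence the $f_n$ are locally uniformly bounded on $\mathbb R^q$, and also on $\mathbb C^q$, since $|f_n(z+iy)|\le f_n(z)$.

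By Montel's theorem a subsequence converges locally uniformly, with its derivatives, to an entire function $f$. Since $f_n(z)f_n(-z)\ge1$, the limit is positive on $\mathbb R^q$. We conclude that

$$H_{\widehat S(z)}z=\nabla\log f(z)\quad\text{for almost all }z.$$

The right side is real analytic. For some $S$ it equals $H_Sz$ on a set of positive measure, and hence everywhere. So $\widehat S(z)=S$ for almost all $z$. ■

*6.6. Proof of Result 5.* The argument covers both (2.1) and (4.2), whose scores are continuous in $(w,z)$. Suppose that the selector is admissible. Fix a $z$ for which the $H_Sz$ are distinct and the convergence in Lemma 3 holds. Let $B(w)=w^{\rm t}(z-H_{\widehat S}z)$.

For nonempty $S$, the hyperplane $z^\perp$ is not contained in the kernel of $H_S$. Otherwise $V_S$ would be the line through $z$, giving $H_Sz=z$ for a proper subset $S$. So a dense set of $w_0\in z^\perp$ has $H_Sw_0\ne0$ for all nonempty $S$. At such a $w_0$ the narrow model has score zero, and all other scores are positive. Hence $B(w)=w^{\rm t}z$ in a neighbourhood of $w_0$. In particular ${\rm E}_wB^2>0$.

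Put $\lambda_n=z-b_n(z)$. Comparison with the full model gives

$${\rm E}_w(B^2-2Bw^{\rm t}\lambda_n)_+\le R(z,b_n(z))\to0 .$$

Thus $\lambda_n$ is eventually bounded away from zero. Any limit point $\lambda$ of $\lambda_n/\|\lambda_n\|$ then satisfies $B(w)\,w^{\rm t}\lambda\ge0$ for almost all $w$. Near each $w_0$ above, $B(w)=w^{\rm t}z$ takes both signs, which forces $w_0^{\rm t}\lambda=0$. So $\lambda$ is parallel to $z$, and the sign condition gives $\lambda=z/\|z\|$. We have shown that

$$B\,w^{\rm t}z\ge0\quad\text{for almost all }(w,z). \tag{6.10}$$

Now let $S$ be a candidate other than the narrow and full models. Choose $x\in V_S$ with $H_{S'}x\ne x$ for every $S'$ not containing $S$. Then choose $w$ such that

$$w^{\rm t}(x-H_{S'}x)\ne0\ \text{ for all }S'\not\supseteq S,\qquad\|H_{S'}w\|>\|H_Sw\|\ \text{ for all }S'\supsetneq S.$$

Both choices only require avoiding finitely many proper subspaces. They imply $w^{\rm t}x\ne0$ and $H_Sw\ne w$.

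At $(w,tx)$, the score of each $S'\supseteq S$ is a common multiple of $\|H_{S'}w\|^2$, while all other scores tend to infinity with $t$. For large $t$, therefore, $S$ is the unique minimiser. It remains so at

$$z=tx-\varepsilon(w^{\rm t}x)(w-H_Sw)$$

for small $\varepsilon>0$. There $B=-\varepsilon(w^{\rm t}x)\|w-H_Sw\|^2$, whereas $w^{\rm t}z$ has the sign of $w^{\rm t}x$. So $B\,w^{\rm t}z<0$ on an open set, contradicting (6.10). ■
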